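# Pessimistic Reinforcement Learning with Human Feedback: A Short Proof by Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Zhu, Jordan and Jiao (2023) that the pessimistic maximum likelihood estimator (MLE) learns a near-optimal policy from pairwise comparisons when the reward is linear. Their proof rests on a tail inequality for quadratic forms. We instead round the score toward zero to an integer vector. Each value $w$ has probability at most $e^{-2\|w\|^2}$, and a geometric series finishes the argument. The same proof covers $K$-wise comparisons, where it lowers a factor $K^4$ to $K^2$. We also give brief proofs of the failure of the plain MLE and of the minimax lower bound, and we resolve a mismatch between the curvature constants in the original statement and the original proof.

## 1 Introduction

Reinforcement Learning with Human Feedback (RLHF) fits a reward model to human comparisons and then optimizes a policy against it (Christiano et al., 2017; Ouyang et al., 2022). The second stage can exploit the errors of the first, since a response that was rarely compared may receive a high fitted reward by chance.

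Zhu, Jordan and Jiao (2023), henceforth ZJJ, analyze this effect for rewards $r_\theta(s,a)=\langle\theta,\phi(s,a)\rangle$ with $\theta\in\mathbb R^d$. The learner sees $n$ comparisons drawn from the Bradley-Terry-Luce (BTL) model. It is judged by the sub-optimality $\mathsf{SubOpt}$ of its policy, which is the expected reward lost relative to the best policy. Their main theorem says that acting on a lower confidence bound removes the problem. In this paper we prove that theorem by more elementary means.

### 1.1 Main Results

**Pairwise Comparison.** We prove the following result, which is Theorem 1.2 of ZJJ. Its formal versions are their Lemma 3.1 and Theorems 3.2, 3.9 and 3.10.

**Theorem 1.1 (Informal).** *If the data cover the optimal policy, then with probability at least $1-\delta$ the pessimistic MLE satisfies*
$$\mathsf{SubOpt}(\hat\pi_{\mathsf{PE}})\le C\sqrt{\frac{d+\log(1/\delta)}{n}}.$$
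*The rate $\sqrt{d/n}$ cannot be improved. Under the same coverage, the greedy policy of the MLE can have expected sub-optimality at least $0.1$, for every $n>1$.*

The difficulty is to bound the length of the normalized score $g$ with $d$ and $\log(1/\delta)$ entering additively, and with no logarithm of $n$ or $d$. Our observation is that rounding each coordinate of $g$ *toward zero* gives an integer vector $W$ with
$$\langle g,W\rangle\ge\|W\|^2 .$$
Consequently, any data set with $W=w$ is at least $e^{2\|w\|^2}$ times likelier under one explicit alternative parameter than under the truth. So $\mathbb P(W=w)\le e^{-2\|w\|^2}$, and the sum over $w$ factors over the coordinates.

This replaces the three spectral estimates in ZJJ and the theorem of Hsu et al. (2012) into which they are fed. There is no net to construct, no integral to evaluate and no parameter to optimize. Appendix A contains the entire proof of the upper bound. It uses only calculus and the inequalities of Cauchy–Schwarz and Markov.

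**$K$-wise Comparison.** The argument needs only a likelihood ratio with bounded curvature, so it extends to rankings under the Plackett-Luce (PL) model.

**Theorem 1.2 (Informal).** *The upper bound holds for the estimator that splits each ranking into pairs. It holds for the full PL estimator with an additional factor $K^2$ under the square root.*

### 1.2 Related Work

**Estimation from Comparisons.** ZJJ follow Shah et al. (2016) in bounding the estimation error by the score through curvature. Li and Xu (2026) describe this as the standard argument for the constrained MLE. We keep this reduction, in the mean-value form familiar from generalized linear bandits (Filippi et al., 2010).

Another route mixes likelihood ratios over a prior (Lee et al., 2024; Kirschner et al., 2025; Clerico et al., 2025). It handles adaptive queries and can give better dependence on the curvature. Clerico et al. also treat fixed designs. Our sum over $w$ can be read as a discrete mixture, in the spirit of Barron and Cover (1991). A single term of this mixture is already large enough, so no Laplace estimate or regret bound is needed.

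**Norms of Sub-Gaussian Vectors.** The tail bound for the score is well known. Existing proofs use a net and a volume estimate (Vershynin, 2018), a Gaussian average (Hsu et al., 2012), a variational inequality (Zhivotovskiy, 2024), or a spherical average (Liu et al., 2025). The last three give better constants than ours.

Rounding to a grid is a known way to build nets (Feige and Ofek, 2005; Klartag and Livshyts, 2018), after which one counts grid points in a ball. Here each lattice point carries its own probability bound and nothing is counted. We have not seen the argument of Lemma A.1 elsewhere, although something so short may be folklore. The bound for a single lattice point is a case of the inequality of Hoeffding (1963), which we reprove in one display.

**Pessimism in Offline RL.** The passage from a confidence set to a policy guarantee is standard (Jin et al., 2021; Xie et al., 2021). We use it as ZJJ do, with their reference vector $v$.

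## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A=\sqrt{x^\top Ax}$. Let $\psi(t)=\log(1+e^t)$ and $\sigma(t)=\psi'(t)=1/(1+e^{-t})$. The function $\sigma$ acts on vectors coordinatewise.

### 2.1 Contextual Bandits

A state $s$ is drawn from $\rho$, and a policy $\pi$ selects an action. We work under the assumption of ZJJ.

**Assumption 2.1.** The reward is $\langle\theta^\star,\phi(s,a)\rangle$, where $\phi$ is known, $\|\phi(s,a)\|\le L$, and $\theta^\star$ belongs to
$$\Theta_B=\{\theta\in\mathbb R^d:\langle\mathbf 1,\theta\rangle=0,\ \|\theta\|\le B\}.$$

Put $\mu_\pi=\mathbb E_{s\sim\rho}[\phi(s,\pi(s))]$. The value of $\pi$ is $J(\pi)=\langle\theta^\star,\mu_\pi\rangle$, and $\mathsf{SubOpt}(\pi)=J(\pi^\star)-J(\pi)$ for an optimal policy $\pi^\star$.

### 2.2 Sampling Procedure and Comparison Model

Query $i$ consists of a state $s^i$ and two actions $a_0^i,a_1^i$. Set
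$$x_i=\phi(s^i,a^i_1)-\phi(s^i,a^i_0),\qquad \Sigma_{\mathcal D}=\frac1n\sum_{i=1}^n x_ix_i^\top .$$
As in ZJJ, we condition on the queries. The labels $y_i\in\{0,1\}$ are then independent with means $\sigma(\langle\theta^\star,x_i\rangle)$. For $\theta\in\Theta_B$ we have $|\langle\theta,x_i\rangle|\le 2LB$. Since $\sigma'(t)=1/(2+e^t+e^{-t})$,
$$\sigma'\le\frac14\ \text{ on }\mathbb R,\qquad \sigma'\ge\gamma:=\frac1{2+e^{-2LB}+e^{2LB}}\ \text{ on }[-2LB,2LB].\tag{1}$$

### 2.3 Organization

Section 3 states the results for pairwise comparisons. Section 4 treats rankings, and Section 5 treats Markov decision processes (MDPs). Appendix A proves the upper bound. The other proofs are in Appendix B, on which Appendix A does not depend.

## 3 Learning from Pairwise Comparison

### 3.1 Algorithms: MLE and Pessimistic MLE

Let $\hat\theta$ be any maximizer of the likelihood over $\Theta_B$. For $\delta\in(0,1)$ and $\lambda\ge0$, define
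$$f=2\sqrt{\frac{d+\log(1/\delta)}{\gamma^2n}+\lambda B^2}.$$

**Lemma 3.1.** *With probability at least $1-\delta$, we have $\|\hat\theta-\theta^\star\|_{\Sigma_{\mathcal D}+\lambda I}\le f$ for all $\lambda\ge0$.*

The proof is in Appendix A.1. The lemma supplies the radius in the algorithm of ZJJ.

> **Algorithm 1 (Pessimistic MLE).** Given $\hat\theta$, $\lambda>0$, a radius $f$ and a vector $v\in\mathbb R^d$:
>
> 1. Form the ellipsoid $\mathcal E=\{\theta:\|\theta-\hat\theta\|_{\Sigma_{\mathcal D}+\lambda I}\le f\}$.
> 2. Set $\hat J(\pi)=\min_{\theta\in\mathcal E\cap\Theta_B}\langle\theta,\mu_\pi-v\rangle$.
> 3. Return a maximizer $\hat\pi_{\mathsf{PE}}$ of $\hat J$.

ZJJ also display a closed form for $\hat J$, which is the minimum over all of $\mathcal E$. Our results hold for either version.

**Theorem 3.2.** *With probability at least $1-\delta$, for all $\lambda>0$, all $v\in\mathbb R^d$ and all policies $\pi$,*
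$$J(\pi)-J(\hat\pi_{\mathsf{PE}})\le4\sqrt{\frac{d+\log(1/\delta)}{\gamma^2n}+\lambda B^2}\cdot\big\|(\Sigma_{\mathcal D}+\lambda I)^{-1/2}(\mu_\pi-v)\big\| .$$
*The choice $\pi=\pi^\star$ bounds $\mathsf{SubOpt}(\hat\pi_{\mathsf{PE}})$.*

The proof is in Appendix A.2. Any larger radius also works, with the bound scaled in proportion.

**Remark 3.3 (The constant $\gamma$).** Our $\gamma$ is the constant with which ZJJ prove their Lemma 3.1 (see their Appendix B.1). The statement of that lemma prints $\gamma_0=1/(2+e^{-LB}+e^{LB})$ instead. If the leading constant may depend on $LB$, the two readings are equivalent and both are proved here. If it must be universal, the printed reading is false, for the theorem as well as the lemma, as the next result shows.

**Proposition 3.4.** *Let $d=6$ and $\delta=0.01$. For every $C>0$ there are a bandit, a list of queries and a $\lambda>0$ with the following property. Run Algorithm 1 with $v=\mu_{\pi^\star}$ and radius*
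$$f_0=C\sqrt{\frac{d+\log(1/\delta)}{\gamma_0^2n}+\lambda B^2}.$$
*Then, with probability greater than $\delta$, we have $\theta^\star\notin\mathcal E$ and $\mathsf{SubOpt}(\hat\pi_{\mathsf{PE}})>0$.*

For this $v$ the asserted bound on the sub-optimality would be zero. The example is in Appendix B.4.

### 3.2 Failure of MLE and Lower Bounds

Let $\hat\pi_{\mathsf{MLE}}$ be greedy with respect to $\hat\theta$.

**Theorem 3.5.** *There is a linear bandit with four actions and, for every $n>1$, a list of $n$ queries such that $\mathbb E[\mathsf{SubOpt}(\hat\pi_{\mathsf{MLE}})]\ge0.1$. On the same instance, Algorithm 1 with $v=0$ and $\lambda=1/n$ has sub-optimality at most $C\sqrt{(1+\log(1/\delta))/n}$ with probability at least $1-\delta$, where $C$ is universal.*

The proof is in Appendix B.1. As in ZJJ, the example measures one direction only once.

Next, let $\mathsf{CB}(\Lambda)$ be their class of instances. It consists of all choices of $\rho$, $n$ queries and $\theta^\star$ such that $\Sigma_{\mathcal D}$ is invertible and $\|\Sigma_{\mathcal D}^{-1/2}\mu_{\pi^\star}\|\le\Lambda$.

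**Theorem 3.6.** *For $d\ge2$, $\Lambda\ge2$ and $n\ge d\Lambda^2$, there is a feature map such that*
$$\inf_{\hat\pi}\sup_{\mathsf{CB}(\Lambda)}\mathbb E[\mathsf{SubOpt}(\hat\pi)]\ge\frac{\Lambda}{12}\sqrt{\frac dn}.$$

The proof, in Appendix B.2, is a pared-down form of the Assouad argument of ZJJ. Its instances have $LB\le d\Lambda/\sqrt n$, so $\gamma$ is bounded below by a universal constant once $n\ge d^2\Lambda^2$.

## 4 Learning from $K$-wise Comparisons

Now each query offers $K\ge2$ actions. Under the PL model the labeler ranks them in stages, each time choosing one of the remaining actions with probability proportional to $e^{r_{\theta^\star}(s,a)}$. The estimator $\mathsf{MLE}_K$ maximizes the resulting likelihood over $\Theta_B$. The estimator $\mathsf{MLE}_2$ maximizes the product of the BTL likelihoods of all pairs within each ranking. Put
$$x^i_{jl}=\phi(s^i,a^i_j)-\phi(s^i,a^i_l),\qquad \Sigma_{\mathcal D}=\frac1{n\binom K2}\sum_{i=1}^n\sum_{j<l}x^i_{jl}(x^i_{jl})^\top .$$

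**Theorem 4.1.** *Lemma 3.1 and Theorem 3.2 hold unchanged for $\mathsf{MLE}_2$. For $\mathsf{MLE}_K$, Lemma 3.1 holds with radius*
$$f_K=16\sqrt{\frac{K^2(d+\log(1/\delta))}{\gamma_K^2\,n}+\lambda B^2},\qquad\gamma_K=e^{-4LB},$$
*and Theorem 3.2 holds, for Algorithm 1 run with this radius, with right-hand side $2f_K\|(\Sigma_{\mathcal D}+\lambda I)^{-1/2}(\mu_\pi-v)\|$.*

The proof is in Appendix B.3. This implies Theorems 4.1 and 4.2 of ZJJ, the first of which has $K^4$ in place of $K^2$.

## 5 Extension to MDPs

Suppose that the transitions are known and the labeler compares two $H$-step trajectories by their total rewards. Let $x_i$ be the difference of their summed features, and let $\mu_\pi$ be the expected summed feature under $\pi$. Then $J(\pi)=\langle\theta^\star,\mu_\pi\rangle$, and $|\langle\theta,x_i\rangle|\le2HLB$ on $\Theta_B$. Appendix A uses nothing else about the bandit. Hence Lemma 3.1 and Theorem 3.2 hold with $HL$ in place of $L$, which is the trajectory-based guarantee of ZJJ.

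## 6 Conclusion

The guarantee for the pessimistic MLE follows from the two bounds in (1) and one rounding step. We have not revisited the results of ZJJ on asymptotic efficiency, inverse reinforcement learning or nonlinear rewards. Two questions about the method remain.

1. The lattice is fixed before the labels are seen. Is there an equally short rounding proof for adaptive queries?
2. We bound the curvature uniformly. Can a lattice adapted to the Fisher information give the sharp dependence on $LB$?

## A Proof of the Upper Bound

**Lemma A.1 (Rounding).** *Let $g$ be a random vector in $\mathbb R^k$, $k\le d$, such that*
$$\mathbb P\big(\langle g,w\rangle\ge\|w\|^2\big)\le e^{-2\|w\|^2}\quad\text{for all }w\in\mathbb Z^k.\tag{2}$$
*Then $\|g\|\le2\sqrt{d+\log(1/\delta)}$ with probability at least $1-\delta$.*

*Proof.* Round each coordinate of $g$ toward zero to obtain $W\in\mathbb Z^k$. Then $g_jW_j\ge W_j^2$ for each $j$, so (2) gives $\mathbb P(W=w)\le e^{-2\|w\|^2}$. Therefore
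$$\mathbb E\,e^{\|W\|^2}\le\sum_{w\in\mathbb Z^k}e^{-\|w\|^2}\le\Big(\sum_{j\in\mathbb Z}e^{-|j|}\Big)^k=\Big(\frac{e+1}{e-1}\Big)^k\le e^d .$$
By Markov's inequality, $\|W\|^2\le d+\log(1/\delta)$ with probability at least $1-\delta$. Finally, $\|g\|\le\|W\|+\sqrt d$. ∎

### A.1 Proof of Lemma 3.1

Let $X$ have rows $x_i^\top$, and put $z^\star=X\theta^\star$ and $\hat z=X\hat\theta$. The law $p_z$ of the labels under logits $z\in\mathbb R^n$ satisfies
$$\log p_z(y)=\sum_i\big(y_iz_i-\psi(z_i)\big),\qquad\nabla_z\log p_z(y)=y-\sigma(z).$$
Let the $k\le d$ columns of $Q$ be an orthonormal basis of the column space of $X$, and set $g=Q^\top(y-\sigma(z^\star))$.

**Bounding the score.** Since $\psi''\le1/4$, Taylor's formula gives
$$\log\frac{p_{z^\star+4Qw}(y)}{p_{z^\star}(y)}\ge4\langle g,w\rangle-2\|w\|^2 .$$
Thus every $y$ with $\langle g,w\rangle\ge\|w\|^2$ has $p_{z^\star}(y)\le e^{-2\|w\|^2}p_{z^\star+4Qw}(y)$. Summing over these $y$ proves (2).

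**Bounding the estimation error.** The set $\Theta_B$ is convex, so the likelihood cannot increase as we start to move from $\hat\theta$ toward $\theta^\star$. That is, $\langle y-\sigma(\hat z),\hat z-z^\star\rangle\ge0$. Using (1), then this inequality, then Cauchy–Schwarz in the column space,
$$\gamma\|\hat z-z^\star\|^2\le\langle\sigma(\hat z)-\sigma(z^\star),\hat z-z^\star\rangle\le\langle y-\sigma(z^\star),\hat z-z^\star\rangle\le\|g\|\,\|\hat z-z^\star\| .$$
Hence, on the event of Lemma A.1,
$$\|\hat\theta-\theta^\star\|_{\Sigma_{\mathcal D}+\lambda I}^2=\frac{\|\hat z-z^\star\|^2}{n}+\lambda\|\hat\theta-\theta^\star\|^2\le\frac{\|g\|^2}{\gamma^2n}+4\lambda B^2\le f^2 .\qquad∎$$

### A.2 Proof of Theorem 3.2

Write $A=\Sigma_{\mathcal D}+\lambda I$. On the event of Lemma 3.1 we have $\theta^\star\in\mathcal E\cap\Theta_B$, and every $\theta\in\mathcal E$ satisfies $\|\theta-\theta^\star\|_A\le2f$. By the choice of $\hat\pi_{\mathsf{PE}}$ and Cauchy–Schwarz,
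$$\langle\theta^\star,\mu_{\hat\pi_{\mathsf{PE}}}-v\rangle\ge\hat J(\hat\pi_{\mathsf{PE}})\ge\hat J(\pi)\ge\langle\theta^\star,\mu_\pi-v\rangle-2f\,\|A^{-1/2}(\mu_\pi-v)\| .$$
Cancelling $\langle\theta^\star,v\rangle$ gives the claim. ∎

## B Remaining Proofs

### B.1 Proof of Theorem 3.5

Take $d=3$ and identify $\mathbf 1^\perp$ isometrically with $\mathbb R^2$. There is one state, and the four actions have features $e_1,0,e_2,-e_2$. Let $\theta^\star=e_1$, $L=1$ and $B=3$. Every action other than $e_1$ has sub-optimality $1$. Compare $e_2$ with $0$ once. Compare $e_1$ with $0$ the other $n-1$ times, and let $\bar y$ be the mean of these $n-1$ labels.

The likelihood is strictly monotone in $\theta_2$, so $\|\hat\theta\|=3$. If the greedy policy selects $e_1$, then $\hat\theta_1\ge|\hat\theta_2|$, and so $\hat\theta_1\ge3/\sqrt2>2$. A small decrease of $\hat\theta_1$ is feasible, so optimality forces $\bar y\ge\sigma(\hat\theta_1)>\sigma(2)$. By Markov's inequality this has probability at most $\sigma(1)/\sigma(2)<0.84$. The expected sub-optimality is therefore at least $0.16$.

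For $\lambda=1/n$ we have $\|(\Sigma_{\mathcal D}+\lambda I)^{-1/2}e_1\|=1$, and Theorem 3.2 gives the second claim. ∎

### B.2 Proof of Theorem 3.6

Let $b_1,\dots,b_d$ be an orthonormal basis with $b_d$ parallel to $\mathbf 1$. Let $\rho$ be uniform on $d$ states, where state $s$ has two actions with features $\pm b_s/2$. Put $m=\lceil n/(d\Lambda^2)\rceil$, so that $m\le2n/(d\Lambda^2)\le n/d$. Query each state $s<d$ exactly $m$ times, and spend the other queries on state $d$. Then $\Sigma_{\mathcal D}\succeq(m/n)I$ and $\|\mu_\pi\|^2=1/(4d)$, so every policy has $\|\Sigma_{\mathcal D}^{-1/2}\mu_\pi\|\le\Lambda$.

Let $\theta^\star=\eta\sum_{s<d}\tau_sb_s$, with $\eta=m^{-1/2}$ and independent uniform signs $\tau_s$. Fix all signs but $\tau_s$. The two possible laws of the data have Kullback–Leibler divergence $m\eta\tanh(\eta/2)\le1/2$. By Pinsker's inequality $\mathsf{TV}\le\sqrt{\mathsf{KL}/2}$, their total variation distance is at most $1/2$. Any learner therefore errs at state $s$ with probability at least $1/4$, and each error costs $\eta/d$. The average sub-optimality is at least
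$$\frac{d-1}{d}\cdot\frac\eta4\ge\frac\Lambda8\sqrt{\frac d{2n}}\ge\frac\Lambda{12}\sqrt{\frac dn}.\qquad∎$$

### B.3 Proof of Theorem 4.1

Let $N=\binom K2$, let $X$ have rows $(x^i_{jl})^\top/\sqrt N$, and define $Q$ as in Appendix A.1. For $\mathsf{MLE}_K$, let $\ell$ be the negative log-likelihood. For $\mathsf{MLE}_2$, let $\ell$ be the sum of the pairwise negative log-likelihoods, divided by $N$. Either loss depends on $\theta$ only through $u=Q^\top X(\theta-\theta^\star)$, and $\|u\|^2=n\|\theta-\theta^\star\|_{\Sigma_{\mathcal D}}^2$. Write $F(u)=\ell(\theta^\star)-\ell(\theta)$.

**The likelihood ratio.** We claim that $\mathbb E\,e^{F(u)}\le1$ for all $u$. For $\mathsf{MLE}_K$ equality holds. For $\mathsf{MLE}_2$, the relative order of two given actions follows the BTL model, as one sees by conditioning on the stage at which the first of them is chosen. Each query thus contributes a geometric mean of $N$ likelihood ratios of mean one. This is at most their arithmetic mean, and the rankings are independent.

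**Curvature.** We find $\alpha,\beta$ such that $-\nabla^2F\preceq\beta I$ everywhere and $-\nabla^2F\succeq\alpha I$ on the image of $\Theta_B$. For $\mathsf{MLE}_2$, (1) gives $\alpha=\gamma$ and $\beta=1/4$.

For $\mathsf{MLE}_K$, fix a query and a direction $h\in\mathbb R^d$. Put $t_j=\langle h,\phi(s,a_j)\rangle$, let $\bar t$ be their mean, and let $S=\sum_{j<l}(t_j-t_l)^2$. The query contributes $S/N$ to $\|Xh\|^2$. The second derivative of its loss along $h$ is the sum, over the stages, of the variance of $t$ under the choice probabilities of that stage.

Each variance is at most $\sum_j(t_j-\bar t)^2=S/K$, so we may take $\beta=K^2$. On $\Theta_B$ the first-stage probabilities satisfy $p_j\ge e^{-2LB}/K$. The first variance is therefore
$$\sum_{j<l}p_jp_l(t_j-t_l)^2\ge\frac{\gamma_KS}{K^2}\ge\frac{\gamma_K}4\cdot\frac SN ,$$
and we may take $\alpha=\gamma_K/4$.

**Bounding the estimation error.** Put $g=\nabla F(0)/(2\sqrt\beta)$. Taylor's formula gives $F(2w/\sqrt\beta)\ge4\langle g,w\rangle-2\|w\|^2$, so Markov's inequality yields (2). At the constrained maximizer $\hat u$ we have $\langle\nabla F(\hat u),\hat u\rangle\ge0$, and hence
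$$\alpha\|\hat u\|^2\le\langle\nabla F(0)-\nabla F(\hat u),\hat u\rangle\le2\sqrt\beta\,\|g\|\,\|\hat u\| .$$
By Lemma A.1, $\|\hat u\|^2\le16\beta(d+\log(1/\delta))/\alpha^2$ with probability at least $1-\delta$. Dividing by $n$ and adding $4\lambda B^2$ gives at most $f^2$ for $\mathsf{MLE}_2$ and at most $f_K^2$ for $\mathsf{MLE}_K$. Appendix A.2 then applies unchanged. ∎

### B.4 Proof of Proposition 3.4

We use a quadratic polynomial to isolate one rare label. This device appears in the likelihood-ratio lower bounds of Chardon et al. (2026).

**The instance.** Let $a=3+52C$, and choose an integer $m$ with $h:=\log m\ge16+4e^{a^2+a}$. Identify $\mathbf 1^\perp\subset\mathbb R^6$ isometrically with the triples $\theta=(\theta_0,\theta_1,q)$, where $q$ is a polynomial of degree at most two. The Euclidean norm on polynomials is scaled so that $q_j(t)=-h(t-j)^2$ has norm at most $1$ for $j=1,\dots,m$. For an integer $N$, put
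$$M=\sqrt{\log N},\qquad B=M,\qquad 2L=\sqrt{M^2+1},\qquad\theta^\star=(M,0,0).$$
Write $c=\theta_0/M$, so that $c\le1$ on $\Theta_B$. For $t=1,\dots,m$, consider the linear forms
$$\alpha_t=-hc+\frac ha\theta_1+q(t),\qquad\beta_t=-hc+hq(t),\qquad\zeta_\pm=-M^2c\pm\theta_1,\qquad\xi=\theta_1-c .$$
Take $N$ so large that $M^2\ge ha^4$ and all these forms have norm at most $2L$.

Give each form $\langle\theta,x\rangle$ its own state, with two actions of features $\pm x/2$, and let $\rho$ be uniform. Every form is negative at $\theta^\star$, so $\pi^\star$ is unique. Query each $\alpha_t$ and $\beta_t$ once, and each of $\zeta_\pm$ exactly $N$ times.

A label equals $1$ with probability $1/(m+1)$ for $\alpha_t,\beta_t$, and with probability $1/(N+1)$ for $\zeta_\pm$. Consider the event that exactly one label equals $1$ and that it belongs to some $\alpha_j$. Its probability is
$$(1+1/m)^{-2m}(1+1/N)^{-2N}\ge e^{-4}>\delta .$$

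**Locating the MLE.** On this event the log-likelihood is
$$G(\theta)=\alpha_j-\sum_t\big(\psi(\alpha_t)+\psi(\beta_t)\big)-N\psi(\zeta_+)-N\psi(\zeta_-).$$
We have $\psi\ge0$ and $\psi(\beta_j)\ge\beta_j/h$. The tangent at $-M^2$ gives $\psi(\zeta)\ge(\zeta+M^2)/(N+1)$. So, on $\Theta_B$,
$$G(\theta)\le\frac ha\theta_1-(h-1)c-M^2(1-c)\le\frac ha\theta_1-h+1 .$$
The point $\theta'=(M-a^2/M,\,a,\,q_j)$ has squared norm at most $M^2-a^2+2$, so it lies in $\Theta_B$. At this point $\alpha_j\ge0$, all other $\alpha_t$ and all $\beta_t$ are at most $1-h$, and $\zeta_\pm\le-M^2+a^2+a$. Using $\psi(z)\le e^z$,
$$G(\theta')\ge-\log2-2e-2e^{a^2+a}\ge1-h/2 .$$
Since $G(\hat\theta)\ge G(\theta')$, it follows that $\hat\theta_1\ge a/2$.

**The confidence set.** Take $\lambda=1/(nB^2)$. Since $2LB\le M^2+1/2$, we have $\gamma_0^{-2}\le16e^{2LB}\le27N$, and so $nf_0^2\le300C^2N$. The $\zeta_\pm$ queries alone show that every $\theta\in\mathcal E$ satisfies
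$$2N\big(M^4(c-\hat c)^2+(\theta_1-\hat\theta_1)^2\big)\le300C^2N .$$
Thus $|c-\hat c|$ and $|\theta_1-\hat\theta_1|$ are at most $13C$, and $\xi\ge a/2-1-26C=1/2$ throughout $\mathcal E$. As $\xi(\theta^\star)=-1$, we conclude that $\theta^\star\notin\mathcal E$.

With $v=\mu_{\pi^\star}$ we have $\hat J(\pi^\star)=0$, while switching the action at the state of $\xi$ makes $\hat J$ positive. Hence $\hat\pi_{\mathsf{PE}}\ne\pi^\star$, and its sub-optimality is positive. ∎
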